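# Sequential choice from several populations without a clock

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** **We study sampling from $N\ge2$ normal populations, with known variances and unknown means in $(0,1)$, by an index that depends only on a population's own outcomes and stays fixed while the others are sampled. Let $\Lambda(t)=\log t\cdot\log\log t\cdots$. For such policies, the best regret bound valid for all large $t$ has order $t/\Lambda(t)$ in the worst case, and order $t/\Lambda(t)^3$ under any prior with density bounded away from $0$ and $\infty$. For fixed means with a unique maximum, we determine which rates, measured in fractional iterates of the logarithm, are attainable by those whose regret is always subpolynomial.**

**Introduction.** Suppose that population $i=1,\dots,N$, $N\ge2$, yields outcomes $Y_{i1},Y_{i2},\dots$, all independent and normal, with known variance $\sigma_i^2>0$ and unknown mean $\mu_i\in(0,1)$. Other distributions are treated in *Remark 1*. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. A policy $\pi$ draws one outcome at a time. If it has drawn $n_i(t)$ from population $i$ by time $t$, its expected sum falls short of $t\mu^*$ by the regret

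$$R^\pi_\mu(t)=\sum_i\Delta_i\,\mathbf E^\pi_\mu n_i(t).$$

As in Lai and Robbins (1), $\mathcal C$ consists of the policies whose regret is $o(t^\alpha)$ for every $\alpha>0$ and every $\mu$.

Katehakis and Robbins (2) showed that the least regret in $\mathcal C$, asymptotically a multiple of $\log t$, is attained by choosing the largest value of $\bar Y_{in}+\sigma_i(2\log t/n)^{1/2}$, where $n=n_i(t)$. Unlike the index by which Gittins and Jones (3) solved the discounted problem, this index contains the time $t$, so it moves while its population rests. We determine how well one can do in the long run with an index that does not.

Call a policy *frozen* if at time $t+1$ it samples the population with the largest $u_i(n_i(t))$, ties going to the smallest $i$. Here $u_i(n)\in[-\infty,\infty]$, $n\ge0$, is an arbitrary measurable function of $Y_{i1},\dots,Y_{in}$ and of a random element $\xi_i$. The $\xi_i$ are independent of each other and of the outcomes. The functions may differ between populations, and no monotonicity is assumed. The class also contains every rule that samples in proportion to positive weights, each computed from one population's own outcomes (*Remark 2*).

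The answer involves two functions. Let $\Lambda(t)=1$ for $1\le t\le e$ and $\Lambda(t)=\log t\cdot\Lambda(\log t)$ for $t>e$. Thus $\Lambda(t)$ is the product of those of $\log t,\log\log t,\dots$ that exceed 1. Let

$$L(t)=\int_1^t\frac{ds}{s\Lambda(s)},\qquad \log_{[\rho]}t=L^{-1}(L(t)-\rho).\qquad[1]$$

For large $t$ we have $\log_{[1]}t=\log t$ and $\log_{[\rho]}\log_{[\rho']}t=\log_{[\rho+\rho']}t$. When $0<\rho<1$, $\log_{[\rho]}t$ grows faster than every power of $\log t$ and more slowly than every power of $t$.

We use three criteria. The worst-case regret and the Bayes regret are

$$W^\pi(t)=\sup_\mu R^\pi_\mu(t),\qquad B^\pi(t)=\int R^\pi_\mu(t)\,w(\mu)\,d\mu,$$

where $w$ is a bounded prior density on $(0,1)^N$ with $w_0=\inf w>0$. For the third, let $\mu$ have a unique largest coordinate, and let $\mu^{**}$ be its second largest. Let $\bar R^\pi_\mu(t)$ be the greatest regret over all rearrangements of $\mu$. The *order* of $\pi$ at $\mu$ is

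$$\rho^\pi(\mu)=\liminf_{t\to\infty}\big[L(t)-L(\max\{1,\bar R^\pi_\mu(t)\})\big].$$

It is the supremum of the $\rho$ for which $\bar R^\pi_\mu(t)\le\log_{[\rho]}t$ eventually. Larger orders are better, and the policy of ref. 2 has order 1.

Let $X_{in}$ be the sample mean $\bar Y_{in}$ truncated to $[0,1]$. We define three frozen policies, each with $u_i(0)=\infty$. For $n\ge1$, the policies $\pi^1$ (with a parameter $0<\lambda<2$) and $\pi^2$ use, respectively,

$$u_i(n)=\lambda X_{in}-L(n),\qquad[2]$$

$$u_i(n)=\tfrac12X_{in}-\lfloor4L(n)-X_{in}\rfloor.\qquad[3]$$

Given a nondecreasing $\psi:(0,1)\to[0,1]$, fix a dense sequence $z_1,z_2,\dots$ in $(0,1)$ that contains all its discontinuities. Let $Z_{in}$ be the first term within $n^{-1/4}$ of $X_{in}$, and let $\varepsilon_n=1/(L(n)+2)$. The policy $\pi^\psi$ uses

$$u_i(n)=(1-2\varepsilon_n)\psi(Z_{in})+\varepsilon_nX_{in}-L(n).\qquad[4]$$

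*Theorem 1* shows that these policies are optimal among frozen ones in the following senses. The best bound on $W^\pi(t)$ valid for all large $t$ has order $t/\Lambda(t)$, and the best constant is asymptotic to $\frac12\log N$ as $N\to\infty$. The best such bound on $B^\pi(t)$ has order $t/\Lambda(t)^3$. Every frozen policy in $\mathcal C$ is matched or exceeded in order, at all $\mu$ with a unique maximum, by a single $\pi^\psi$.

In particular, no frozen policy has worst-case regret $O(t/(\log t)^{1+\varepsilon})$ or Bayes regret $O(t/(\log t)^{3+\varepsilon})$, for any $\varepsilon>0$. By comparison, worst-case regret $O(t^{1/2})$ is attainable with a clock (4), and Bayes regret of order $(\log t)^2$ is attainable with a known horizon and a smooth prior (5).

The closest work is that of Gore and Kalyanakrishnan (6), who study such policies as asynchronous local index algorithms. They place the achievable regret for fixed means strictly between polylogarithmic and polynomial growth. They obtain subpolynomial regret from indices formed from the sample mean and a slowly growing function of the sample size, and they point out that the indices need a common infimum. Our indices are of this general kind, and *Lemma 5* uses their observation. We locate the boundary within their range and add the worst-case and Bayes rates, which we have not found in the literature.

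That the Gittins policy can settle on an inferior population is classical; see Rothschild (7) and Brezzi and Lai (8). The description of an index policy by the times at which its indices first fall below a level is taken from Mandelbaum (9) and Weber (10). Up to an additive constant, $L$ is the generalized logarithm of Clenshaw and Olver (11), and the device $Z_{in}$ follows Cover (12). Bounds on sample sizes are composed along a chain, for a different problem, by Coquelin and Munos (13).

**Upper Bounds.** We begin with the properties of $\Lambda$ and $L$.

LEMMA 1. *$\Lambda$ is continuous and nondecreasing, $L$ increases to infinity, and*

(a) *$\log t\le\Lambda(t)\le(\log t)^2$ and $\Lambda(t)/\Lambda(s)\le(\log t/\log s)^2$ for $e\le s\le t$;*

(b) *$\log(t/s)/\Lambda(t)\le L(t)-L(s)\le\log(t/s)/\Lambda(s)$ for $1\le s\le t$;*

(c) *$L(t)=1+L(\log t)$ for $t\ge e$;*

(d) *$L(t^K)-L(t)=o(1/L(t))$ as $t\to\infty$, for each $K>0$.*

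*Proof:* $\Lambda$ is continuous and piecewise smooth. The function $g(t)=t\Lambda'(t)/\Lambda(t)$ vanishes on $(1,e)$ and satisfies $g(t)=(1+g(\log t))/\log t$ for $t>e$. By induction $0\le g\le1$, since $g(t)=1/\log t$ on $(e,e^e)$ and $g\le2/e$ beyond. Hence $0\le g(t)\le2/\log t$ for $t>e$, and integration gives *a*.

Part *b* follows from monotonicity, and *c* from the substitution $v=\log s$ in Eq. **1**. By *a*, *b* and *c*, $|L(t^K)-L(t)|=|L(K\log t)-L(\log t)|=O(1/\log\log t)$. Also $L(t)\le3+\log\log\log\log t$ for large $t$, by *c* and $L(s)\le\log s$. This gives *d*. □

We use freely the consequence that $L$ changes by $o(1)$ when its argument is multiplied by a constant or raised to a fixed power.

Let $G(v)$ be the event that $|X_{in}-\mu_i|\le n^{-1/4}$ for all $i$ and all $n\ge v$. Summing the normal tail bound $2\exp(-n^{1/2}/2\sigma_i^2)$ gives constants $C,c>0$, independent of $\mu$, such that

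$$\mathbf P_\mu\{G(v)\text{ fails}\}\le C\exp(-cv^{1/2}).\qquad[5]$$

In the next three proofs, $j$ is a population with mean $\mu^*$, and $i$ is one with $\Delta_i>0$ and $n_i(t)\ge2$. We write $m=n_i(t)-1$ and $n$ for the sample sizes of $i$ and $j$ just before the last choice of $i$ up to time $t$. Then

$$1\le n\le t,\qquad u_i(m)\ge u_j(n).\qquad[6]$$

In *Lemmata 2* and *3* we abbreviate $\Lambda=\Lambda(t)$ and $m_0=t/\Lambda^4$, and all estimates are uniform in $\mu$. By *Lemma 1*, $L(m_0)=L(t)-o(1)$ and $\Lambda(m_0)\sim\Lambda$.

LEMMA 2. $\limsup_{t\to\infty}W^{\pi^1}(t)\Lambda(t)/t\le(\log N)/\lambda$.

*Proof:* Populations with $m<m_0$ contribute $o(t/\Lambda)$ to $\sum_i\Delta_in_i(t)$, so suppose $m\ge m_0$. By **2** and **6**,

$$L(n)-L(m)\ge\lambda(X_{jn}-X_{im}).\qquad[7]$$

Thus $L(n)\ge L(t)-\lambda-o(1)$. Put $v=(\log\log t)^4$, so that $L(v)=L(t)-2+o(1)$. Since $\lambda<2$, we have $n\ge v$ for large $t$. By **5**, $G(v)$ fails with probability $o(1/\Lambda)$, and this case contributes $o(t/\Lambda)$ to the regret.

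On $G(v)$ the right side of **7** is at least $-o(1)$. Hence $L(n)\ge L(t)-o(1)$, and so $n\ge(\log t)^{12}$. Both estimation errors are therefore at most $(\log t)^{-3}=o(1/\Lambda)$. Using **7** again, with $n\le t$ and *Lemma 1b*,

$$\lambda\Delta_i\le L(t)-L(m)+o(1/\Lambda)\le\frac{(1+o(1))\log(1/f_i)+o(1)}{\Lambda},$$

where $f_i=n_i(t)/t$. Multiply by $n_i(t)$, sum over $i$, and use $\sum_if_i\log(1/f_i)\le\log N$. □

LEMMA 3. $W^{\pi^2}(t)=O(t/\Lambda(t))$ *and* $B^{\pi^2}(t)=O(t/\Lambda(t)^3)$.

*Proof:* Suppose $m\ge m_0$, and put $k_i=\lfloor4L(m)-X_{im}\rfloor$ and $k_j=\lfloor4L(n)-X_{jn}\rfloor$. By **3** and **6**, $k_j-k_i\ge(X_{jn}-X_{im})/2$. Hence $k_j\ge k_i$ always, and $k_j\ge k_i+1$ if $X_{jn}>X_{im}$.

The first inequality gives $L(n)\ge L(m)-1/2$, so that $n\ge v=(\log t)^{16}$ for large $t$. The event $G(v)$ fails with probability $o(1/t)$. On $G(v)$ both errors are at most $\varepsilon=(\log t)^{-4}\le\Lambda^{-2}$. If also $\Delta_i>2\varepsilon$, then $k_j\ge k_i+1$, and

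$$4L(m)-\mu_i-\varepsilon\le k_j\le\lfloor4L(t)-\mu_j+\varepsilon\rfloor.$$

Let $\phi$ be the fractional part of $4L(t)-\mu_j+\varepsilon$. The display and *Lemma 1b* give, for large $t$,

$$\Delta_i+\phi-2\varepsilon\le4(L(t)-L(m))\le8\log(t/m)/\Lambda.$$

Collecting the cases,

$$\Delta_i\mathbf E_\mu n_i(t)\le2t\Delta_ie^{-\Lambda(\Delta_i+\phi)/8}+t\Delta_i\mathbf 1\{\Delta_i\le2\varepsilon\}+O(t/\Lambda^4).$$

The right side is $O(t/\Lambda)$, which proves the first assertion.

For the second, $w$ is bounded, so it suffices for each pair $i,j$ to integrate the first two terms over $\mu_j\in(0,1)$ and $\Delta_i>0$. As $\mu_j$ runs over $(0,1)$, $\phi$ is uniformly distributed. The two integrals are thus at most $2t(8/\Lambda)^3$ and $2t\varepsilon^2\le 2t/\Lambda^4$. □

LEMMA 4. *For every nondecreasing $\psi:(0,1)\to[0,1]$, the policy $\pi^\psi$ belongs to $\mathcal C$, and $\rho^{\pi^\psi}(\mu)\ge\psi(\mu^*)-\psi(\mu^{**})$ whenever $\mu$ has a unique maximum.*

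*Proof:* Fix $\mu$, and write $h_{in}=u_i(n)+L(n)\in[0,1-\varepsilon_n]$. By **6**,

$$L(n)-L(m)\ge h_{jn}-h_{im}\ge-1+\varepsilon_m.\qquad[8]$$

For large $m$ this says that $L(n)\ge L(\log m)+\varepsilon_m$, and *Lemma 1d* gives $n\ge(\log m)^4$. Let $H$ be the largest integer $l\ge1$ for which $G((\log l)^4)$ fails, with $H=0$ if there is none. By **5**, $\mathbf E_\mu H<\infty$. From now on suppose that $m$ exceeds $H$ and a sufficiently large nonrandom constant. Then

$$|X_{im}-\mu_i|\le m^{-1/4},\qquad|X_{jn}-\mu_j|\le n^{-1/4}.$$

It follows that $\psi(Z_{im})=\psi(\mu_i)+o(1)$ as $m\to\infty$, with a nonrandom bound on the error. At a continuity point of $\psi$ this holds because $|Z_{im}-\mu_i|\le2m^{-1/4}$. Otherwise $\mu_i=z_l$ for some $l$. Then $Z_{im}$ is one of $z_1,\dots,z_l$, and so equals $z_l$ for large $m$. The same applies to $j$. Hence **8** yields, for every $\delta>0$ and all $t$ large enough,

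$$\mathbf E_\mu n_i(t)\le C_\delta+\log_{[\psi(\mu^*)-\psi(\mu_i)-\delta]}t.$$

This holds for each rearrangement of $\mu$, and it proves the bound on the order.

To prove membership in $\mathcal C$, we show that $L(n)-L(m)\ge\varepsilon_m\Delta_i/2$. This is clear if $L(n)\ge L(m)+1$. Otherwise $|L(n)-L(m)|\le1$ by **8**, so $|\varepsilon_n-\varepsilon_m|\le2\varepsilon_m^2$. For large $m$ we also have $Z_{jn}>Z_{im}$, and hence $\psi(Z_{jn})\ge\psi(Z_{im})$. Therefore

$$h_{jn}-h_{im}\ge\varepsilon_m(X_{jn}-X_{im})-4\varepsilon_m^2\ge\varepsilon_m\Delta_i/2,$$

as required. Consequently $L(t)-L(m)\ge\varepsilon_t\Delta_i/2$. By *Lemma 1d*, $m\le t^\alpha$ for any $\alpha>0$ once $t$ is large. Thus $\mathbf E_\mu n_i(t)\le t^\alpha+O(1)$ for every $\alpha>0$. □

**Lower Bounds.** Throughout this section $\pi$ is a frozen policy, and we omit it from the notation. The sample size at which an index first falls below a given level has a distribution that depends on that population's mean alone. Small regret forces this size to increase rapidly with the mean, while a change of measure limits the total increase.

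We write $\mathbf P_x$ for probabilities concerning one population when its mean is $x$, and $\mathbf P_\nu$ when its mean is drawn from a distribution $\nu$.

LEMMA 5. *Suppose that $\liminf_tR_\mu(t)/t=0$ for every $\mu$. Then there are levels $s_1>s_2>\cdots$ such that the variables*

$$T_{ik}=\min\{n\ge0:u_i(n)<s_k\}$$

*are finite and tend to infinity with $k$, $\mathbf P_x$-almost surely, for every $i$ and $x$. If the hypothesis holds for almost every $\mu$, the conclusion holds for almost every $x$.*

*In either case, whenever $\mu_j-\mu_i\ge\delta>0$ for all $i\ne j$,*

$$R_\mu(t)\ge\delta\,\mathbf E_\mu\Big[\min\Big\{t-T_{jk},\ \sum_{i\ne j}T_{ik}\Big\}\Big]^+.\qquad[9]$$

*Proof:* Suppose that, with positive probability under $\mu$, population $i$ is sampled at most $n$ times in all. This event involves population $i$ only through $\xi_i$ and its first $n$ outcomes. It therefore keeps positive probability when $\mu_i$ is replaced by any value in $(\max_{l\ne i}\mu_l,1)$, and for every such value $\liminf R(t)/t>0$. Hence, for every (respectively, almost every) $\mu$, all populations are almost surely sampled infinitely often.

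It follows that the variables $\inf_nu_i(n)$ coincide almost surely, since a population whose index fell below the infimum of another would never be sampled again. They are independent, so their common value is a constant $s$. This constant is determined by $\mu_1$ alone and also by $\mu_2$ alone, so it does not depend on $\mu$ (respectively, outside a null set).

No population $i\ge2$ can reach the index $s$, because it would thereafter always yield to population 1. Population 1 cannot reach $s$ either, because it would then always yield to population 2. Any sequence $s_k$ decreasing strictly to $s$ therefore has the stated properties.

For **9**, note that $R_\mu(t)\ge\delta\,\mathbf E_\mu(t-n_j(t))$. If $n_j(t)\le T_{jk}$, then $t-n_j(t)\ge t-T_{jk}$. Otherwise $j$ was at some time chosen with an index below $s_k$. All other indices were then below $s_k$, so $n_i(t)\ge T_{ik}$ for every $i\ne j$. □

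Fix $\eta\in(1/N,1)$ and put $p=(N\eta-1)/(N-1)$. Let $\nu$ be a uniform distribution on a subinterval of $(0,1)$ or, in the first case of *Lemma 5*, a point mass. Define $q_k(\nu)$ as the largest integer $q$ with

$$\sum_i\mathbf P_\nu\{T_{ik}\ge q\}\ge N\eta.$$

For a point mass at $x$ we write $q_k(x)$. These numbers are finite and tend to infinity with $k$. With $q=q_k(\nu)$, the definition gives:

(*Q1*) For every $j$, $\sum_{i\ne j}\mathbf P_\nu\{T_{ik}\ge q\}\ge N\eta-1$. In particular, some term of this sum is at least $p$.

(*Q2*) For some $j$, $\mathbf P_\nu\{T_{jk}\le q\}>1-\eta$.

LEMMA 6. *Let $q=q_k(\nu)\ge1$, and let the support of a distribution $\nu'$ on $(0,1)$ lie at least $\delta>0$ to the right of that of $\nu$. Draw the means independently, one from $\nu'$ and the others from $\nu$. Let $r$ be the expected regret at time $2q$, maximized over the label of the exceptional population. Then, for every $j$, $x\in(0,1)$ and $n\le q$,*

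$$\mathbf P_x\{T_{jk}\le n\}^2\le e^{n/\sigma_j^2}\,\frac{r}{p\delta q}.$$

*Proof:* Draw $\mu_j$ from $\nu'$. By *Q1*, independence, and **9** with $t=2q$,

$$r\ge\delta qp\,\mathbf P_{\nu'}\{T_{jk}\le q\}.$$

The event $A=\{T_{jk}\le n\}$ depends only on $\xi_j$ and the first $n$ outcomes of population $j$. For these outcomes, the likelihood ratio of mean $x$ to mean $z$ has second moment $\exp(n(x-z)^2/\sigma_j^2)$ under $\mathbf P_z$. The Schwarz inequality gives $\mathbf P_x(A)^2\le e^{n/\sigma_j^2}\mathbf P_z(A)$. Integrate over $z$ with respect to $\nu'$. □

LEMMA 7. *Suppose that $W(t)\le\kappa t/\Lambda(t)$ for all large $t$. Let $K\ge2$ and $M\ge1$ be integers. Let $b>0$ satisfy $\mathbf E\min\{M,S\}\ge b$ for every sum $S$ of $N-1$ independent indicators with $\mathbf ES\ge N\eta-1$. Then*

$$\kappa\ge\frac{(1-\eta)\,b\log K}{2(K+M)}.$$

*Proof:* Fix $A>\kappa(K+M)/((1-\eta)b)$ and $0<\varepsilon<1/4$. It suffices to show that $A\ge\frac12\log K$. Put $x_0=\varepsilon$ and $a_0=q_k(x_0)$. We take $k$ large, and $o(1)$ refers to $k\to\infty$.

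We first bound the total increase of $q_k$. Let $y\le1-\varepsilon$ and $q=q_k(y)\ge a_0$. Apply *Lemma 6* with point masses at $y$ and $1-\varepsilon/2$, with $x=x_0$ and $n=a_0$, and with $j$ given by *Q2* for $x_0$. Since $r\le2\kappa q/\log q$, we obtain

$$(1-\eta)^2\le e^{a_0/\sigma_j^2}\,\frac{4\kappa}{p\varepsilon\log q}.$$

Thus $\log\log q\le Ca_0$, with $C$ independent of $k$ and $y$. Consequently

$$L(q_k(y))\le L(a_0)+2+o(1)\quad\text{uniformly in }y\le1-\varepsilon.\qquad[10]$$

Next we bound the local increase. Let $x\le1-\varepsilon$, $a=q_k(x)\ge a_0$, and $y=x+A/\Lambda(a)$. For large $k$ we have $y-x<\varepsilon$. We claim that

$$q_k(y)\ge Ka.\qquad[11]$$

If not, *Q2* provides $j$ with $\mathbf P_y\{T_{jk}\le Ka\}>1-\eta$. Give population $j$ mean $y$ and all others mean $x$. Let $S$ count the $i\ne j$ with $T_{ik}\ge a$. It is independent of $T_{jk}$, and $\mathbf ES\ge N\eta-1$ by *Q1*. At time $t=(K+M)a$, inequality **9** gives

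$$W(t)\ge\frac{A}{\Lambda(a)}(1-\eta)\,ab>\frac{\kappa t}{\Lambda(a)}\ge\frac{\kappa t}{\Lambda(t)}.$$

This contradiction proves **11**.

As long as $x_l\le1-\varepsilon$, define $x_{l+1}=x_l+A/\Lambda(a_l)$ and $a_{l+1}=q_k(x_{l+1})$. By **11** the $a_l$ grow geometrically. By **10** there is therefore a last index $l^*$ with $x_{l^*}\le1-\varepsilon$, and $x_{l^*}\ge1-2\varepsilon$. By **11** and *Lemma 1*, uniformly in $l$,

$$L(a_{l+1})-L(a_l)\ge\frac{\log K}{\Lambda(Ka_l)}\ge(1-o(1))\frac{\log K}{A}(x_{l+1}-x_l).$$

Sum over $l<l^*$, compare with **10**, and let $k\to\infty$. The result is $(1-3\varepsilon)\log K\le2A$. Now let $\varepsilon\to0$. □

LEMMA 8. *If $B(t)\le\kappa t/\Lambda(t)^3$ for all large $t$, then $\kappa\ge c_0$, where $c_0>0$ depends only on $N$ and $w_0$.*

*Proof:* By Fatou's lemma, the second case of *Lemma 5* applies. Take $\eta=2/3$. Let $\nu$ and $\nu'$ be uniform on $[1/2,3/4]$ and $[4/5,9/10]$, respectively. Put $q=q_k(\nu)$ and $n=\lfloor(\log\log q)^{1/2}\rfloor$.

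In *Lemma 6* we have $r=O(B(2q))=O(q/\log q)$, because $w_0>0$. Hence $\mathbf P_\nu\{T_{jk}\le n\}\to0$ for every $j$. By *Q2*, for each large $k$ there is a $j$ with

$$\mathbf P_\nu\{n<T_{jk}\le q\}\ge1/4.\qquad[12]$$

We show that little of this probability can lie in any one interval $(a,2a]$, where $a\ge n$ is an integer. Put

$$\gamma(x)=\mathbf P_x\{a<T_{jk}\le2a\},\qquad 3\theta=\int_{1/2}^{3/4}\gamma(x)\,dx,$$

so that $\mathbf P_\nu\{a<T_{jk}\le2a\}=12\theta$. Suppose $\theta>0$. Choose $x_1<x_2$ dividing $[1/2,3/4]$ into three intervals over each of which $\gamma$ has integral $\theta$. Since $\gamma\le1$, we have $x_2-x_1\ge\theta$.

Fix $i\ne j$. Let $\mu_i$ lie in the middle third of $[x_1,x_2]$, and let all means other than $\mu_i$ and $\mu_j$ lie below $1/4$. There are two cases.

- If $\mathbf P_{\mu_i}\{T_{ik}\ge a\}\ge1/2$, take $\mu_j\in[x_2,3/4]$. Then $j$ is best by a margin of at least $\theta/3$.
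- Otherwise $\mathbf P_{\mu_i}\{T_{ik}<a\}>1/2$, and we take $\mu_j\in[1/2,x_1]$. Then $i$ is best by a margin of at least $\theta/3$.

In both cases **9**, applied to the best population at time $3a$, gives

$$R_\mu(3a)\ge\frac\theta3\cdot\frac a2\,\gamma(\mu_j).$$

Integrating over $\mu_j$, then $\mu_i$, then the remaining means, we get $B(3a)\ge w_04^{2-N}\theta^3a/18$. Hence, with $C_0$ depending only on $N$ and $w_0$,

$$\mathbf P_\nu\{a<T_{jk}\le2a\}\le\frac{C_0\kappa^{1/3}}{\Lambda(3a)}\le\frac{C_0\kappa^{1/3}}{\log2}\,[L(2a)-L(a)].$$

Sum over those $a=n,2n,4n,\dots$ that are less than $q$. Since $L(2q)-L(n)\to2$, inequality **12** yields $1/4\le2C_0\kappa^{1/3}/\log2$. □

LEMMA 9. *If $\pi\in\mathcal C$, there is a nondecreasing $\psi:(0,1)\to[0,1]$ such that $\rho^\pi(\mu)\le\psi(\mu^*)-\psi(\mu^{**})$ whenever $\mu$ has a unique maximum.*

*Proof:* Take $\eta=2/3$, so that $p\ge1/3$. For $x<y$ define

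$$D(x,y)=\liminf_{k\to\infty}\,[L(q_k(y))-L(q_k(x))].$$

Let $\mu^*=y$ and $\mu^{**}=x$, and put $a=q_k(x)$ and $b=q_k(y)$. By *Q2* there is a $j$ with $\mathbf P_y\{T_{jk}\le b\}>1/3$. By *Q1* there is an $i\ne j$ with $\mathbf P_x\{T_{ik}\ge a\}\ge1/3$. Rearrange $\mu$ so that $\mu_j=y$ and $\mu_i=x$. Then **9** gives

$$\bar R_\mu(a+b)\ge(y-x)a/9.$$

Since $\bar R_\mu(t)=o(t)$, it follows that $a=o(b)$. Thus $D(x,y)\ge0$, and the same display shows that $\rho^\pi(\mu)\le D(x,y)$.

Now apply *Lemma 6* with point masses at $y$ and $(1+y)/2$, with $n=a$, and with $j$ given by *Q2* for $x$. Because $\pi\in\mathcal C$, we have $r\le b^{1/2}$ for large $k$. Hence $1/9\le Ce^{a/\sigma_j^2}b^{-1/2}$. Thus $\log b=O(a)$, and $D(x,y)\le1$.

Set $\psi(y)=\sup_{x<y}D(x,y)\in[0,1]$. For $z<x<y$, superadditivity of the lower limit gives

$$D(z,x)+D(x,y)\le D(z,y)\le\psi(y).$$

Taking the supremum over $z$ yields $0\le D(x,y)\le\psi(y)-\psi(x)$. □

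**The Optimality Theorem.** Define

$$\kappa_N=\inf_{\pi\text{ frozen}}\ \limsup_{t\to\infty}\,W^\pi(t)\Lambda(t)/t.$$

In *iii* and *iv* below, $\psi$ ranges over the nondecreasing functions from $(0,1)$ to $[0,1]$, and orders are evaluated at those $\mu$ that have a unique maximum.

THEOREM 1. *Consider $N\ge2$ normal populations with known positive variances and unknown means in $(0,1)$.*

(i) *$\frac1{72}\log N\le\kappa_N\le\frac12\log N$. Moreover, $\kappa_N/\log N\to\frac12$ as $N\to\infty$, uniformly in the variances.*

(ii) *For a prior density bounded away from $0$ and $\infty$, there is a $c_0>0$ such that every frozen policy satisfies*

$$\limsup_{t\to\infty}B^\pi(t)\Lambda(t)^3/t\ge c_0.$$

*The policy $\pi^2$ has both $B^{\pi^2}(t)=O(t/\Lambda(t)^3)$ and $W^{\pi^2}(t)=O(t/\Lambda(t))$.*

(iii) *Every $\pi^\psi$ belongs to $\mathcal C$. For every frozen $\pi\in\mathcal C$ there is a $\psi$ such that, for all $\mu$,*

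$$\rho^\pi(\mu)\le\psi(\mu^*)-\psi(\mu^{**})\le\rho^{\pi^\psi}(\mu).$$

(iv) *If $\psi(0+)=0$ and $\psi(1-)=1$, then $\rho^{\pi^\psi}(\mu)=\psi(\mu^*)-\psi(\mu^{**})$. Any frozen policy in $\mathcal C$ that has a larger order than this at some $\mu$ has a smaller order at another.*

*Proof:* The upper bound in *i* is *Lemma 2* with $\lambda\uparrow2$. For the lower bound, apply *Lemma 7* with $\eta=2/3$, $K=M=N$, and $b=N/6\le N\eta-1$.

For the limit, fix $\eta\in(0,1)$, let $N$ be large, and take $M=\lceil\eta N/2\rceil$ and $K=\lceil\eta M\rceil$. Every $S$ in *Lemma 7* has variance at most $N/4$. By Chebyshev's inequality we may take $b=(1-o(1))M$ as $N\to\infty$. Hence

$$\liminf_{N\to\infty}\frac{\kappa_N}{\log N}\ge\frac{1-\eta}{2(1+\eta)},$$

and we let $\eta\to0$. None of these bounds involves the variances.

Part *ii* combines *Lemmata 3* and *8*, and part *iii* combines *Lemmata 4* and *9*.

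For *iv*, let $\pi\in\mathcal C$ be frozen, with $\rho^\pi(\mu)\ge\psi(\mu^*)-\psi(\mu^{**})$ for all $\mu$. Let $\tilde\psi$ be the function that *Lemma 9* assigns to $\pi$. Then $\tilde\psi-\psi$ is nondecreasing. Its total increase over $(0,1)$ is at most $1-1=0$, so it is constant. Thus $\rho^\pi(\mu)=\psi(\mu^*)-\psi(\mu^{**})$ for all $\mu$. By *Lemma 4* this applies in particular to $\pi=\pi^\psi$. □

Thus a frozen policy in $\mathcal C$ has one unit of order to distribute over the interval of possible means. The choice $\psi(x)=x$ gives an order equal to the gap between the two best means. Since every $\psi$ has arbitrarily small increments, no frozen policy has regret $O(\log_{[\varepsilon]}t)$ for all $\mu$, however small $\varepsilon>0$ may be.

*Remark 1:* Normality was used only in **5** and in the changes of measure in *Lemmata 5* and *6*. Suppose instead that the outcomes of population $i$ are independent with distribution $F_{ix}$, which has mean $x\in(0,1)$ and depends measurably on $x$. The theorem holds with the same proof under the following conditions.

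(*A1*) For some $c>0$, $\mathbf P_x\{|\bar Y_{in}-x|>\varepsilon\}\le2e^{-cn\varepsilon^2}$ for all $i$, $x$, $n$ and $\varepsilon>0$.

(*A2*) For each $i$ the $F_{ix}$ are mutually absolutely continuous, and $\int(dF_{ix}/dF_{iz})^2\,dF_{iz}$ is bounded for $x\in(0,1)$ and $z$ in any compact subinterval of $(0,1)$.

The factor $e^{n/\sigma_j^2}$ in *Lemma 6* becomes $e^{Cn}$. This suffices because each application has a fixed $\nu'$ with compact support. Bernoulli populations satisfy both conditions.

*Remark 2:* Let $\omega_i(n)\in(0,\infty)$ be any measurable function of the first $n$ outcomes of population $i$. Consider the rule that next samples $i$ with probability proportional to $\omega_i(n_i(t))$. With independent standard exponential variables $\xi_{im}$, put

$$u_i(n)=-\sum_{m=0}^n\xi_{im}/\omega_i(m).$$

By lack of memory, this frozen policy has the same law as the rule, as in the embedding of Athreya and Karlin (14). The lower bounds therefore cover reinforcement urns in which an outcome alters only its own population's weight. They also cover softmax rules whose temperatures depend on each population's own sample size.

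*Remark 3:* The lower bounds in *i* and *ii* concern infinitely many $t$. They do not apply to a single horizon announced in advance, since substituting that horizon for $t$ in the index of ref. 2 produces a frozen policy. We have not determined the exact value of $\kappa_N$ for fixed $N$, or the best constant in *ii*. The order in *iii* and *iv* does not distinguish a rate from its constant multiples or fixed powers.

1. Lai, T. L. & Robbins, H. (1985) *Adv. Appl. Math.* **6,** 4–22.
2. Katehakis, M. N. & Robbins, H. (1995) *Proc. Natl. Acad. Sci. USA* **92,** 8584–8585.
3. Gittins, J. C. & Jones, D. M. (1974) in *Progress in Statistics*, eds. Gani, J., Sarkadi, K. & Vincze, I. (North-Holland, Amsterdam), pp. 241–266.
4. Degenne, R. & Perchet, V. (2016) *Proc. Mach. Learn. Res.* **48,** 1587–1595.
5. Lai, T. L. (1987) *Ann. Statist.* **15,** 1091–1114.
6. Gore, A. & Kalyanakrishnan, S. (2026) *Local Indices Are Not Enough: Synchrony and Global Information in Bandit Algorithms*, arXiv:2611.33056.
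7. Rothschild, M. (1974) *J. Econ. Theory* **9,** 185–202.
8. Brezzi, M. & Lai, T. L. (2000) *Econometrica* **68,** 1511–1516.
9. Mandelbaum, A. (1986) *Probab. Theory Relat. Fields* **71,** 129–147.
10. Weber, R. (1992) *Ann. Appl. Probab.* **2,** 1024–1033.
11. Clenshaw, C. W. & Olver, F. W. J. (1984) *J. Assoc. Comput. Mach.* **31,** 319–328.
12. Cover, T. M. (1973) *Ann. Statist.* **1,** 862–871.
13. Coquelin, P.-A. & Munos, R. (2007) *Bandit Algorithms for Tree Search*, arXiv:cs/0703062.
14. Athreya, K. B. & Karlin, S. (1968) *Ann. Math. Statist.* **39,** 1801–1817.
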